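# Deep neural network expression rates of arbitrary order for Bermudan basket options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value functions of optimal stopping problems in dimension $d$ are known to admit ReLU network approximations with error $\varepsilon$ and size $\kappa d^{\mathfrak q}\varepsilon^{-\mathfrak r}$. This article asks whether early exercise keeps the exponent $\mathfrak r$ away from zero. For basket puts and calls in exponential Lévy factor models it does not. For every $\delta>0$ and every fixed number of exercise dates, size $\kappa d^{1+\delta}\varepsilon^{-\delta}$ suffices for uniform approximation on the whole orthant. The main step is to show that, across any cut of the list of assets, the continuation value is within $\varepsilon$ of a sum of $\kappa\varepsilon^{-\delta}$ products, with $\kappa$ independent of $d$. The results cover Black–Scholes models with uniformly positive covariances and off-diagonal blocks of bounded rank. Without factor structure the size bound fails.

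## 1 Introduction

Neural networks have become a standard tool for pricing options with early exercise on many assets; see, for instance, Becker et al. (2019) and Lapeyre and Lelong (2021). Their use is supported by expressivity results, which bound the size of an approximating network in terms of the dimension $d$ and the accuracy $\varepsilon$. For European options, Grohs et al. (2018) and Gonon and Schwab (2021) obtained polynomial bounds by turning a Monte Carlo average into a network. Gonon (2022) proved bounds $\kappa d^{\mathfrak q}\varepsilon^{-\mathfrak r}$ for optimal stopping in discrete time, with error measured in $L^2$, in a framework that includes exponential Lévy models. Ye and Wong (2025, 2026) treated dual martingales and optimal switching. All these constructions rest on sampling. A single average already has order $\varepsilon^{-2}$ terms, and in Gonon (2022) the exponent grows geometrically with the number of dates.

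This article asks whether any fixed positive power of $\varepsilon^{-1}$ is needed. For European options better rates are sometimes available. Elbrächter et al. (2022) reach size $O(d^{2+\delta}\varepsilon^{-\delta})$ for the maximum option on uncorrelated Black–Scholes assets, whose price is a one-dimensional integral of a product. Gonon and Schwab (2021) obtain polylogarithmic sizes with constants that may be exponential in $d$, and dimension-free algebraic rates under sparsity conditions. A Bermudan price has no such product formula. Each date creates a kink along an unknown boundary that couples all assets, and this kink affects the boundaries at all earlier dates.

We prove that Bermudan basket puts and calls in factor models nevertheless admit networks of size
$$\kappa\, d^{1+\delta}\varepsilon^{-\delta}\qquad\text{for every }\delta>0,$$
with error measured uniformly on $[0,\infty)^d$. Both exponents are optimal up to $\delta$. The basket weights are arbitrary, and the assets may have different loadings and different idiosyncratic jump laws. We also prove a dimension-free bound on the approximate rank of the continuation value. Small tensor ranks for Bermudan options were observed numerically by Bayer et al. (2023), and rank bounds for Gaussian densities under a related off-diagonal condition are due to Rohrbach et al. (2022). To our knowledge, neither of our bounds was known for a problem with early exercise.

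The proofs use several earlier ideas. Smoothing a kink by integrating in a transversal Gaussian direction appears in Bayer et al. (2018) and Griewank et al. (2018). Our treatment of the exercise boundary is modelled on the proof of the Wiener–Lévy theorem and on the result of Cohen and DeVore (2016) that holomorphic maps nearly preserve the decay of Kolmogorov widths. To pass from ranks to networks we use the maximal-volume crosses of Goreinov and Tyrtyshnikov (2001) and Oseledets and Tyrtyshnikov (2010). The uniform error bound of Savostyanov (2014) for cross interpolation of rank $N$ loses a factor of at least $N^{\log_2 d}$, which is too much here. We therefore combine the crosses by regularized least squares, inverting matrices as in Kutyniok et al. (2022).

Section 2 introduces the stopping problem and the networks. Section 3 states the assumption and the results. Section 4 contains the proofs.

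### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_\infty$ for the supremum norm. The standard normal density is $\varphi$, and $\partial_\omega$ is the derivative in direction $\omega$. A *cut* is an index $m\in\{1,\dots,d-1\}$. It splits $z\in\mathbb R^d$ as $z=(z',z'')\in\mathbb R^m\times\mathbb R^{d-m}$, and we put $(f\otimes g)(z)=f(z')g(z'')$. Primes never denote derivatives.

## 2 Preliminaries

### 2.1 The optimal stopping problem

Fix $T\in\mathbb N$ and an interest rate $r>0$. For each $d$ let $L^d$ be a Lévy process in $\mathbb R^d$, and let the asset prices be $X^d_{t,i}=x_i\exp(L^d_{t,i})$. For a strike $K>0$ and weights $w\in(0,\infty)^d$, the basket put and the basket call have the discounted payoffs
$$g_d(t,x)=e^{-rt}(K-w\cdot x)^+\qquad\text{and}\qquad g_d(t,x)=e^{-rt}(w\cdot x-K)^+ .$$
The value function $V_d$ and the continuation value $H_d$ are defined on $[0,\infty)^d$ by $V_d(T,\cdot)=g_d(T,\cdot)$ and, for $t=T-1,\dots,0$,
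$$H_d(t,x)=\mathbb E\big[V_d(t+1,xe^{L^d_1})\big],\qquad V_d(t,x)=\max\big(g_d(t,x),H_d(t,x)\big).$$
Here $xe^{L_1^d}$ is formed componentwise.

### 2.2 Deep neural networks

Let $\varrho(s)=s^+$. As in Gonon (2022), a neural network is a map $\mathcal W_n\circ\varrho\circ\mathcal W_{n-1}\circ\dots\circ\varrho\circ\mathcal W_1$ with affine $\mathcal W_j$, and its size is the number of its non-zero coefficients.

In the proofs we first build *graph networks*. These are acyclic graphs whose nodes apply an affine function, possibly followed by $\varrho$. Since $s=\varrho(s)-\varrho(-s)$, a graph network of size $S$ and depth $D$ is realized by a neural network of size $O(SD)$. We use two results of Yarotsky (2017, Proposition 3 and Theorem 1); for the first see also Gonon (2022, Lemma 4.1).

* **(N1)** For $M\ge1$ and $\tau\in(0,1)$, a network of size $O(1+\log(M/\tau))$ approximates the product on $[-M,M]^2$ within $\tau$.
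* **(N2)** If $f$ and its first $n$ derivatives are bounded by $1$ on $[0,1]$, then for $\tau\in(0,1)$ a graph network of size $O_n(\tau^{-1/n}(1+\log\tau^{-1}))$ approximates $f$ on $[0,1]$ within $\tau$.

## 3 DNN Approximations for Bermudan Basket Options

### 3.1 Factor framework

**Assumption 1.** There are $B\ge1$ and $k\in\mathbb N$ such that the following holds for every $d$.

* **(i)** For all $i$, $\mathbb E[\exp(|L^d_{1,i}|/B)]\le B$ and $\mathbb E[\exp(L^d_{1,i})]\le e^r$. For the call we require $\mathbb E[\exp(L^d_{1,i})]\le e^r(1-1/B)$.
* **(ii)** $L_1^d$ has the law of $Z\sigma+\tilde L$, where $\sigma\in[1/B,B]^d$ and $Z$ is a standard normal variable independent of $\tilde L$.
* **(iii)** For every cut $m$, $\tilde L$ has the law of $\beta F+(\xi',\xi'')$. Here $F$, $\xi'$, $\xi''$ are independent with values in $\mathbb R^k$, $\mathbb R^m$, $\mathbb R^{d-m}$, the matrix $\beta$ lies in $[-B,B]^{d\times k}$, and $\mathbb E[\exp(\|F\|_\infty/B)]\le B$.

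Condition (i) bounds the tails and says that dividend yields are non-negative, and uniformly positive for the call. Condition (ii) asks for a Gaussian market factor on which every asset loads positively. Condition (iii) says that the two sides of a cut interact through at most $k$ further factors. These factors may change with the cut.

**Example 3.1.** Let $L^d_{t,i}=\sigma_iW_t+\sum_{j\le k}\beta_{ij}F_{t,j}+\xi_{t,i}$, where the Brownian motion $W$ and the Lévy processes $F,\xi_{\cdot,1},\dots,\xi_{\cdot,d}$ are independent. Then Assumption 1 reduces to the stated bounds on loadings and moments. The idiosyncratic laws may all differ and need not have densities.

Our main result is the following.

**Theorem 3.2.** *Suppose Assumption 1 holds and let $\delta>0$. There is $\kappa$, depending only on $\delta,T,r,B,k$, such that for all $d$, $K$, $w$, all $t\in\{0,\dots,T\}$ and all $\varepsilon\in(0,1]$, some neural network $\psi_{\varepsilon,d,t}$ satisfies*
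$$\mathrm{size}(\psi_{\varepsilon,d,t})\le\kappa\,d^{1+\delta}\varepsilon^{-\delta},\qquad \sup_{x\in[0,\infty)^d}|V_d(t,x)-\psi_{\varepsilon,d,t}(x)|\le K\varepsilon .$$
*For $t<T$ the same holds with $H_d$ in place of $V_d$.*

The proof is given in Section 4.4. The same network has $L^2(\rho^d)$-error at most $K\varepsilon$ for every probability measure $\rho^d$ on the orthant. For $\varepsilon<e^{-rT}/2$ a uniform approximation must depend on every coordinate, so its size is at least $d$.

Theorem 3.2 rests on the following structural result, proved in Section 4.3.

**Theorem 3.3.** *Suppose Assumption 1 holds and let $\delta>0$. There is $\kappa$, depending only on $\delta,T,r,B,k$, such that for all $d$, $K$, $w$, all $t<T$, all $\varepsilon\in(0,1]$ and every cut there are $N\le\kappa\varepsilon^{-\delta}$ and Borel functions $f_j',f_j''$ with*
$$\sup_{x\in(0,\infty)^d}\Big|H_d(t,x)-\sum_{j=1}^Nf_j'(x')f_j''(x'')\Big|\le K\varepsilon .$$

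**Remark 3.4.** The exponents do not depend on $T$, but the constant $\kappa$ produced by the proof grows very fast with $T$ and $1/\delta$. The theorems concern expressivity and do not provide a training method. They make no claim about continuous exercise or about payoffs on the maximum or minimum.

### 3.2 Black–Scholes models

For Gaussian models the assumption can be read off the covariance matrix.

**Corollary 3.5.** *Let $L^d_1$ be normal with covariance $\Sigma$ and means $r-\nu_i-\Sigma_{ii}/2$. Assume $\nu_i\in[0,B]$ for the put and $\nu_i\in[1/B,B]$ for the call. Suppose all entries of $\Sigma$ lie in $[1/B,B]$ and every block $(\Sigma_{ij})_{i\le m<j}$ has rank at most $k$. Then the conclusions of Theorems 3.2 and 3.3 hold.*

*Proof.* Let $G$ be the centred version of $L^d_1$. Put $Z=G_1/\sqrt{\Sigma_{11}}$ and $\sigma_i=\Sigma_{i1}/\sqrt{\Sigma_{11}}\in[B^{-3/2},B^{3/2}]$. Then $\tilde G=G-Z\sigma$ is independent of $Z$, and the off-diagonal blocks of its covariance have rank at most $k+1$.

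Fix a cut. Let $E'$ and $E''$ be the spans in $L^2$ of the components of $\tilde G'$ and $\tilde G''$. Let $E$ be the orthogonal projection of $E''$ onto $E'$, so that $\dim E\le k+1$. Let $F$ be an orthonormal basis of $E$, and let $\beta F$ be the componentwise projection of $\tilde G$ onto $E$. Then $|\beta_{ij}|\le\sqrt B$. All residuals are orthogonal to $E$. The first $m$ residuals are also orthogonal to $E''$, and the others lie in $E+E''$. So $F$ and the two blocks of residuals are independent. Hence Assumption 1 holds with constants depending only on $r,B,k$. ∎

With volatilities bounded above and below, this covers positive equicorrelation and the correlations $\rho+(1-\rho)\theta^{|i-j|}$ with $\rho,\theta\in(0,1)$. It also covers a market factor together with any number of independent sector factors, when the assets are listed sector by sector.

### 3.3 Models without factor structure

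Conditions (i) and (ii) alone give dimension-free bounds on all derivatives of the put's continuation value in logarithmic coordinates; see Step 1 in Section 4.2. The next result, proved in Section 4.5, shows that this smoothness is not enough.

**Proposition 3.6.** *Let $\kappa,\mathfrak q\ge0$ and $0\le\mathfrak r<1/4$, and consider the put with $K=w_i=1$. There are $d$, $\varepsilon\in(0,1]$ and a model satisfying (i) and (ii) with $B=7$ such that no network of size at most $\kappa d^{\mathfrak q}\varepsilon^{-\mathfrak r}$ approximates $V_d(T-1,\cdot)$ within $\varepsilon$ on $[0,\infty)^d$.*

## 4 Proofs

In Sections 4.1–4.4 we fix $T,r,B,k$. A *constant* depends only on these and on its displayed subscripts, and may change from line to line. Each function stands for a family indexed by the dimension, the model, the cut and sometimes further parameters. All properties defined below are required with the same constants for all members of the family.

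Put $\gamma=1-e^{-r}$ and $v=\sigma/\sqrt2$. After enlarging $B$ we have $v\in[1/B,B]^d$. For $z\in\mathbb R^d$ define
$$A(z)=\sum_{i=1}^de^{z_i},\qquad \mathcal Gu(z)=\int_{\mathbb R} u(z+sv)\varphi(s)\,ds,\qquad \mathcal Pu(z)=\mathbb E[u(z+\tilde L)].$$
By (ii), $\mathbb E[u(\cdot+L_1^d)]=\mathcal G\mathcal P\mathcal Gu$ for bounded Borel $u$.

### 4.1 Auxiliary results

A *rectangle* is a product $R=R'\times R''$ of Borel sets in $\mathbb R^m$ and $\mathbb R^{d-m}$. For $u\colon R\to\mathbb R$, let $\mathrm{rk}_\varepsilon(u)$ be the least $N$ such that $u$ is uniformly within $\varepsilon$ of a sum $\sum_{j\le N}u_j'\otimes u_j''$ with bounded Borel factors. We use three terms.

* $u$ has *low rank* on $R$ if $\|u\|_\infty\le C$ and $\mathrm{rk}_\varepsilon(u)\le C_\delta\varepsilon^{-\delta}$ for all $\delta>0$ and $\varepsilon\in(0,1]$.
* $u\in C^\infty(\mathbb R^d)$ is *smooth* if $\|\partial_{\omega_1}\cdots\partial_{\omega_n}u\|_\infty\le C_n$ for all $n\ge0$ and all $\omega_1,\dots,\omega_n\in[-1,1]^d$.
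* $u$ is *regular* if it is smooth and has low rank on $\mathbb R^d$. For $d=1$ only smoothness is required.

Translations and sums preserve regularity. For $p\in(0,1)$ put
$$[u]_{p,R}=\inf\Big\{\sum_{j\ge1}\big(\|u_j'\|_\infty\|u_j''\|_\infty\big)^p\ :\ u=\sum_{j\ge1}u_j'\otimes u_j''\text{ on }R\Big\}.$$
This functional is countably subadditive and submultiplicative. It satisfies $[\alpha u]_{p,R}=|\alpha|^p[u]_{p,R}$ for $\alpha\in\mathbb R$, and $\|u\|_\infty^p\le[u]_{p,R}$. So $[u-\tilde u]_{p,R}$ is a complete metric on the functions for which the functional is finite. Extending factors by zero shows that both $\mathrm{rk}_\varepsilon$ and $[\cdot]_p$ are subadditive over partitions into rectangles.

The first lemma is the usual maximal-volume argument.

**Lemma 4.1.** *Let $\eta\ge0$ and $\mathrm{rk}_\eta(u)\le N$. There are $a_1,\dots,a_N\in R'$ and Borel functions $\lambda_i\colon R'\to[-2,2]$ with*
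$$\Big|u(z',z'')-\sum_{i=1}^N\lambda_i(z')u(a_i,z'')\Big|\le(2N+1)\eta\quad\text{on }R.$$
*The same holds with the two sides exchanged.*

*Proof.* Write the approximant as $\tilde u=\sum_{j\le n}u_j'\otimes u_j''$ with $n\le N$ and linearly independent $u_j'$. Choose $a_1,\dots,a_n$ so that $|\det(u_j'(a_i))|$ is at least half of its supremum. Cramer's rule gives $u_j'=\sum_i\lambda_iu_j'(a_i)$ for all $j$, with $|\lambda_i|\le2$. So the formula is exact for $\tilde u$, and replacing $\tilde u$ by $u$ costs at most $(2n+1)\eta$. Set $\lambda_i=0$ for $i>n$. ∎

**Lemma 4.2.** *(a) $u$ has low rank on $R$ if and only if $[u]_{p,R}\le C_p$ for all $p\in(0,1)$.*

*(b) Let $u$ have low rank on $R$, and let $p\in(0,1)$ and $\theta>0$. Then $R$ has a partition into at most $C_{p,\theta}$ rectangles $Q$ such that $[u-u(z_Q)]_{p,Q}\le\theta$ for every $z_Q\in Q$.*

*Proof.* (a) By Lemma 4.1 with $\eta=0$, a sum $\tilde u$ of $n$ products satisfies $[\tilde u]_{p,R}\le n(2\|\tilde u\|_\infty)^p$. If $u$ has low rank, take approximants $\tilde u_j$ with error $2^{-j}$ and at most $C_p2^{jp/2}$ terms. Then $[\tilde u_0]_{p,R}\le C_p$ and $[\tilde u_{j+1}-\tilde u_j]_{p,R}\le C_p2^{-jp/2}$, which is summable.

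Conversely, write $u=\sum_js_j\,u_j'\otimes u_j''$ with factors bounded by $1$, with $s_1\ge s_2\ge\dots\ge0$ and with $\sum_js_j^{p}\le M=C_p$. Then $s_j^p\le M/j$. Hence, for $p<\bar p\le1$,
$$\sum_{j>N}s_j^{\bar p}\le M(M/N)^{(\bar p-p)/p}.\tag{4.1}$$
With $\bar p=1$ this gives $\mathrm{rk}_\varepsilon(u)\le C_p\varepsilon^{-p/(1-p)}$, and $p$ is arbitrary.

(b) Use (4.1) with the exponents $p/2$ and $p$ to find a representation and $N\le C_{p,\theta}$ with $\sum_js_j^p\le C_p$ and $\sum_{j>N}s_j^p\le\theta/4$. Partition $R'$ and $R''$ so that each of the first $N$ pairs of factors oscillates by at most $\tau$ on each cell. This yields at most $(2/\tau+1)^{2N}$ rectangles. On each of them
$$[u-u(z_Q)]_{p,Q}\le2\tau^p\sum_{j\le N}s_j^p+\theta/2 .$$
It remains to choose $\tau$ small in terms of $p$ and $\theta$. ∎

**Lemma 4.3.** *Let $u$ be regular. Let $l\le k$ and $\beta\in[-B,B]^{d\times l}$, and let $\mu$ be a signed measure on $\mathbb R^l$ with $\int e^{\|f\|_\infty/B}\,|\mu|(df)\le C$. Then $\bar u=\int u(\cdot+\beta f)\,\mu(df)$ is regular. Moreover, $\mathcal Gu$ and $\mathcal Pu$ are regular.*

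*Proof.* Smoothness is immediate in all three cases. Fix $n\in\mathbb N$. Restricting $\mu$ to $[-J,J]^l$ with $J=1+B\log\varepsilon^{-1}$ changes $\bar u$ by at most $C\varepsilon$. Divide this cube into cubes of side at most $\varepsilon^{1/n}$. On each, interpolate $f\mapsto u(z+\beta f)$ on a tensor grid with $n$ equidistant nodes per direction. By smoothness the error is at most $C_n\varepsilon$, uniformly in $z$.

Integration yields an approximation $\sum_j\alpha_ju(z+\beta f_j)$ of $\bar u$. Its nodes and weights do not depend on $z$, it has at most $C_n(J\varepsilon^{-1/n})^k$ terms, and $\sum_j|\alpha_j|\le C_n$. Therefore
$$\mathrm{rk}_{C_n\varepsilon}(\bar u)\le C_n(J\varepsilon^{-1/n})^k\,\mathrm{rk}_\varepsilon(u).$$
As $n$ is arbitrary, $\bar u$ has low rank. This includes $\mathcal Gu$.

By (iii), $\mathcal Pu$ arises by first averaging over $\beta F$ and then over $(\xi',\xi'')$. The first average has just been treated. The second maps products to products, by independence, and so does not increase $\mathrm{rk}_\varepsilon$. ∎

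### 4.2 The exercise step

The next proposition is the core of the argument. It shows that one Gaussian direction restores low rank after an exercise decision. We cover the relevant region by rectangles on which the value and slope of the exercise gain are almost constant in the metric $[\cdot]_p$. On each rectangle, the exercise boundary is then found by a contraction in that metric.

**Proposition 4.4.** *Let $W$ be regular, $D=\mathcal GW$ and $h=D-A$. Suppose $\gamma\le D\le1$ and $\partial_vh\le-\gamma/B$ on $\{h=0\}$. Then $\Pi=\mathcal G(h^+)$ is regular.*

*Proof.* **1. The boundary and smoothness.** By Lemma 4.3, $D$ is regular. The function $b\mapsto h(z+bv)$ is positive near $-\infty$, negative near $+\infty$, and has negative slope at every zero. So it has exactly one zero $b^*(z)$, and
$$\gamma\le A(z+b^*(z)v)\le1.\tag{4.2}$$
Since $|\partial_{\omega_1}\cdots\partial_{\omega_n}A|\le A$ for $\omega_i\in[-1,1]^d$, all such derivatives of $h$ are bounded by constants $C_n$ on $\{A\le1\}$.

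The implicit function theorem gives $b^*\in C^\infty$. Apply $\partial_{\omega_1}\cdots\partial_{\omega_n}$ to the identity $h(z+b^*(z)v)=0$. This expresses $\partial_vh\cdot\partial_{\omega_1}\cdots\partial_{\omega_n}b^*$ as a sum of at most $C_n$ terms. Each is a derivative of $h$ in directions among $v,\omega_1,\dots,\omega_n$, times derivatives of $b^*$ of orders between $1$ and $n-1$. By induction, $|\partial_{\omega_1}\cdots\partial_{\omega_n}b^*|\le C_n$ for $n\ge1$. Now
$$\Pi(z)=\int_{-\infty}^0h\big(z+(b^*(z)+s)v\big)\,\varphi(b^*(z)+s)\,ds$$
evaluates $h$ only on $\{A\le1\}$. An $n$-th derivative of the integrand is bounded by $C_n\sum_{j\le n}|\varphi^{(j)}(b^*(z)+s)|$. Hence $\Pi$ is smooth.

**2. Reduction to two rectangles.** Define $\ell'(z')$ by $\sum_{i\le m}\exp(z_i-\ell'(z')v_i)=1$. Define $\ell''(z'')$ in the same way and put $\ell=\max(\ell',\ell'')$. Then $\ell(z+sv)=\ell(z)+s$. Moreover, $A>1$ on $\{\ell>0\}$, $A\le2e^{\ell/B}$ on $\{\ell\le0\}$, and $A\le2e^B$ on $\{\ell\le1\}$. With (4.2) this gives
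$$-B\log(2/\gamma)\le\ell+b^*\le0.\tag{4.3}$$

Let $J\in\mathbb N$. On $\{\ell\ge J\}$ we have $0\le\Pi\le\mathbb P(Z\le-J)$. On the rectangle $\{\ell<-J\}$, the bound $|h^+-D|\le A$ gives
$$|\Pi-\mathcal GD|\le\mathcal GA\le2e^{B^2/2}e^{-J/B},$$
and $\mathcal GD$ has low rank. Both errors are at most $\varepsilon$ for some $J\le C\log(2/\varepsilon)$.

The rest of $\mathbb R^d$ consists of the $2J$ translates $S+jv$, $-J\le j<J$, of the set
$$S=\{0\le\ell<1\}=\big(\{0\le\ell'<1\}\times\{\ell''<1\}\big)\cup\big(\{\ell'<0\}\times\{0\le\ell''<1\}\big).$$
Let $R$ be one of these two disjoint rectangles. It suffices to show that
$$\Pi_j(z):=\Pi(z+jv)=\int_{-\infty}^{b^*(z)}h(z+sv)\varphi(s-j)\,ds$$
has low rank on $R$, uniformly in $j\in\mathbb Z$. By (4.3), $b^*$ maps $R$ into $I=[-1-B\log(2/\gamma),0]$.

**3. Taylor coefficients.** Put $\varphi_n=\varphi^{(n)}/n!$. Cauchy's estimate on circles of radius one gives, for all $n$,
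$$|\varphi_n(s)|\le\exp\big(-\tfrac12((|s|-1)^+)^2\big)\le1 .\tag{4.4}$$
For $b\in I$ and $|\zeta|<1$ we therefore have $h(z+(b+\zeta)v)=\sum_{n\ge0}h_{b,n}(z)\zeta^n$, where
$$h_{b,n}(z)=(-1)^n\int W(z+bv+sv)\varphi_n(s)\,ds-\sum_{i=1}^de^{z_i+bv_i}\frac{v_i^n}{n!}.$$
By (4.4) and Lemma 4.3, the integral has low rank uniformly in $b$ and $n$. The sum is a function of $z'$ plus a function of $z''$, both bounded by $2e^{2B}$ on $R$. So $h_{b,n}$ has low rank on $R$, uniformly in $b$ and $n$. Fix $p\in(0,1)$. Lemma 4.2(a) gives a constant $M=C_p$ with $[h_{b,n}]_{p,R}\le M$ for all $b\in I$ and $n\ge0$.

**4. Localization.** Let $\Lambda=(2B/\gamma)^p$. Choose a constant $\tau\in(0,1/2]$, depending on $p$, with
$$\Lambda M\sum_{n\ge2}n\tau^{n-1}\le1/4,$$
and set $\theta=\tau/(4\Lambda)$.

The $b$-derivatives of $h_{b,0}$ and $h_{b,1}$ are $h_{b,1}$ and $2h_{b,2}$, so they are bounded by $2M^{1/p}$ on $R$. At $b=b^*(z)$ we have $h_{b,0}(z)=0$ and $h_{b,1}(z)\le-\gamma/B$. Hence there is a grid $I_0\subset I$ of at most $C_p$ points such that every $z\in R$ has some $b\in I_0$ with
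$$|h_{b,0}(z)|^p\le\theta,\qquad h_{b,1}(z)\le-\gamma/(2B).\tag{4.5}$$

Apply Lemma 4.2(b) to $h_{b,0}$ and $h_{b,1}$ for all $b\in I_0$, and take the common refinement. This partitions $R$ into at most $C_p$ rectangles. Fix a non-empty one, $Q$. Fix a point $z_Q\in Q$ and $b\in I_0$ satisfying (4.5) at $z_Q$. Write $h_n=h_{b,n}$, $\alpha=h_1(z_Q)$ and $[\cdot]=[\cdot]_{p,Q}$. Then
$$[h_0]\le2\theta,\qquad[h_1-\alpha]\le\theta,\qquad|\alpha|^{-p}\le\Lambda .$$

**5. The boundary as a fixed point.** For functions $\zeta\colon Q\to\mathbb R$ with $[\zeta]\le\tau$ put
$$\Theta(\zeta)=-\frac1\alpha\Big(h_0+(h_1-\alpha)\zeta+\sum_{n\ge2}h_n\zeta^n\Big).$$
Then $[\Theta(0)]\le2\Lambda\theta=\tau/2$. Since $[\zeta^n-\tilde\zeta^n]\le n\tau^{n-1}[\zeta-\tilde\zeta]$, we also have
$$[\Theta(\zeta)-\Theta(\tilde\zeta)]\le\Lambda\Big(\theta+M\sum_{n\ge2}n\tau^{n-1}\Big)[\zeta-\tilde\zeta]\le\tfrac12[\zeta-\tilde\zeta].$$
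So $\Theta$ is a contraction of the complete ball $\{[\zeta]\le\tau\}$ into itself. Its fixed point satisfies $|\zeta|\le\tau^{1/p}<1$ and $\sum_nh_n\zeta^n=0$ pointwise. By uniqueness of the zero, $b^*=b+\zeta$ on $Q$.

**6. Integration up to the boundary.** On $Q$, split the integral defining $\Pi_j$ at $b$ and integrate the power series:
$$\Pi_j=\int_{-\infty}^bh(\cdot+sv)\varphi(s-j)\,ds+\sum_{n,l\ge0}\frac{\varphi_l(b-j)}{n+l+1}\,h_n\,\zeta^{n+l+1}.$$
By (4.4), the double series has $[\cdot]\le M\tau/(1-\tau)^2\le2M$.

In the first integral, $D$ contributes $\int_{-\infty}^{b-j}D(\cdot+jv+s v)\varphi(s)\,ds$. By Lemma 4.3 this has low rank uniformly in $b$ and $j$. Since $b\le0$, the contribution of $A$ is a function of $z'$ plus a function of $z''$, both bounded by $2e^B$.

Hence $[\Pi_j]_{p,Q}\le C_p$. Summing over $Q$ gives $[\Pi_j]_{p,R}\le C_p$ for all $j$. As $p$ was arbitrary, Lemma 4.2(a) and Step 2 complete the proof. ∎

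### 4.3 Proof of Theorem 3.3

**1. Normalization.** Put $y_i=w_ix_i/K=e^{z_i}$. We regard functions as depending on $y$ or on $z$, and regularity always refers to $z$. Set $u_t=e^{rt}V_d(t,\cdot)/K$ for the put and $u_t=e^{rt}V_d(t,\cdot)/K-A+1$ for the call. In both cases $u_T=h_T^+$ with $h_T=1-A$. For $t<T$ let
$$\Gamma_t=e^{-r}\,\mathbb E[u_{t+1}(\cdot+L_1^d)],\qquad q_i=1-e^{-r}\,\mathbb E[\exp(L^d_{1,i})].$$
By (i), $q_i\ge0$, and $q_i\ge1/B$ for the call. Since $H_d\ge0$, the recursion of Section 2.1 becomes
$$\begin{aligned}
&\text{put:}&&u_t=\Gamma_t+h_t^+=\max(1-A,\Gamma_t),&&h_t=1-\Gamma_t-\textstyle\sum_iy_i,\\
&\text{call:}&&u_t=h_t^+,&&h_t=\gamma+\Gamma_t-\textstyle\sum_iq_iy_i .
\end{aligned}\tag{4.6}$$
The function $e^{rt}H_d(t,\cdot)/K$ equals $\Gamma_t$ for the put and $\Gamma_t+\sum_i(1-q_i)y_i-e^{-r}$ for the call.

**2. Elementary bounds.** Backward induction in (4.6) shows that $u_t$ and $\Gamma_t$ are convex in $y\in[0,\infty)^d$ and non-increasing in each $y_i$. Their Lipschitz constants in $y_i$ are at most $1$ and $1-q_i$, respectively. Also $0\le u_t\le1$ and $0\le\Gamma_t\le1-\gamma$.

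In both cases $u_t\le\Gamma_t+\mathbb 1_{\{y_i<B\}}$, with $\Gamma_T=0$. Since $\mathbb E[\exp(-L^d_{1,i}/B)]\le B$, another induction gives
$$\Gamma_t(y)\le Cy_i^{-1/B}\qquad\text{for every }i.\tag{4.7}$$

**3. Induction.** We show that $\mathcal Gu_t$ is regular for all $t$. For $t=T$ this is Proposition 4.4 with $W=1$. Suppose $\mathcal Gu_{t+1}$ is regular. By Lemma 4.3, so are $W_t=e^{-r}\mathcal P\mathcal Gu_{t+1}$ and $\Gamma_t=\mathcal GW_t$.

By Step 2, $\partial h_t/\partial y_i\le0$ for all $i$. Let $y$ be a zero of $h_t$. For the put, $h_t$ is concave in $y$, so
$$y\cdot\nabla_yh_t(y)\le h_t(y)-h_t(0)\le-\gamma .$$
For the call, monotonicity of $\Gamma_t$ gives
$$y\cdot\nabla_yh_t(y)\le-\sum_iq_iy_i=-\gamma-\Gamma_t(y)\le-\gamma.$$
In both cases $\partial_vh_t=\sum_iv_iy_i\,\partial h_t/\partial y_i\le-\gamma/B$ on $\{h_t=0\}$.

For the put, Proposition 4.4 applies with $W=1-W_t$. For the call, it applies with $W=\gamma+W_t$ in the translated coordinates $z_i+\log q_i$. So $\mathcal G(h_t^+)$ is regular. By (4.6) and Lemma 4.3, so is $\mathcal Gu_t$.

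We have shown that *every $\Gamma_t$ is regular*. The affine term in the case of the call adds two products, and Theorem 3.3 follows. ∎

### 4.4 Proof of Theorem 3.2

For $t=T$ the value function is itself a network of size $O(d)$. Let $t<T$ and write $u=\Gamma_t$, viewed as a function of $y\in(0,\infty)^d$.

Theorem 3.3 treats each cut separately. We use it to obtain a chain of approximate linear relations whose coefficients are univariate functions. Any approximate solution of moderate norm determines $u(y)$. A network finds this value by eliminating unknowns along a binary tree.

Fix $\delta\in(0,1/4]$ and $\eta\in(0,1/2]$. Choose an integer $1\le N\le C_\delta\eta^{-\delta}$ with $\mathrm{rk}_\eta(u)\le N$ for all cuts, and put $\bar\eta=5N\eta$.

**1. Univariate sections.** Let $f$ arise from $u$ by fixing all coordinates but one. Smoothness in $z$ gives $|s^nf^{(n)}(s)|\le C_n$. Since $f$ is $1$-Lipschitz and satisfies (4.7), clipping its argument to $[2^{-J},2^J]$ changes it by at most $\eta/2$, for some integer $1\le J\le C\log\eta^{-1}$. If $\pi_j$ denotes clipping to $[2^j,2^{j+1}]$, the clipped function is
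$$f(2^{-J})+\sum_{j=-J}^{J-1}\big(f(\pi_j(s))-f(2^j)\big).$$
Each $\pi_j$ is a network of bounded size. The functions $s\mapsto f(2^j(1+s))$ have $n$-th derivatives bounded by $C_n$ on $[0,1]$. Apply (N2) to each of them with $n>1/\delta$ and accuracy $\eta/(4J)$. This gives a graph network of size at most $C_\delta\eta^{-\delta}$ within $\eta$ of $f$ on $(0,\infty)$.

**2. Linear relations.** For each cut $m$, Lemma 4.1 gives left points $a_i^m$ with coefficient vector $\lambda_m=\lambda_m(y_{\le m})\in[-2,2]^N$. It also gives right points $b_j^m$ with coefficient vector $\mu_m=\mu_m(y_{>m})\in[-2,2]^N$. Let $a^0$ and $b^d$ each consist of a single empty tuple. Define
$$P_m=\big(u(a_i^m,b_j^m)\big)_{i,j},\qquad M_m=\big(u(a_i^{m-1},y_m,b_j^m)\big)_{i,j},\qquad s_m=\big(u(a_i^m,y_{>m})\big)_i .$$
At the two ends use the scalars $\lambda_0=\mu_d=s_d=P_d=1$ and $s_0=\lambda_d=u(y)$.

The matrices $P_m$ do not depend on $y$, and $M_m$ depends only on $y_m$. By Step 1, networks compute matrices $\tilde M_m$ entrywise within $\eta$ of $M_m$. Since $(2N+1)\eta+2N\eta\le\bar\eta$, Lemma 4.1 gives, for $1\le m\le d$,
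$$\|\tilde M_m\mu_m-s_{m-1}\|_\infty\le\bar\eta,\qquad\|P_m\mu_m-s_m\|_\infty\le\bar\eta,\tag{4.8}$$
$$\|\tilde M_m^\top\lambda_{m-1}-P_m^\top\lambda_m\|_\infty\le2\bar\eta .\tag{4.9}$$
For (4.9), note that both vectors are within $\bar\eta$ of $(u(y_{\le m},b^m_j))_j$. The vectors $\lambda_m,\mu_m,s_m$ enter only the analysis and are never computed.

**3. Quadratic forms.** To the interval $(m-1,m]$ assign the form
$$\mathcal Q(c,c')=\bar\eta^{-2}\|\tilde M_m^\top c-P_m^\top c'\|^2+\|c\|^2+\|c'\|^2 .$$
Its eigenvalues lie in $[1,\eta^{-2}]$, because the entries of $\tilde M_m$ and $P_m$ are bounded by $2$ and $1$. By (4.9), $\mathcal Q(\lambda_{m-1},\lambda_m)\le12N$. By (4.8),
$$|c\cdot s_{m-1}-c'\cdot s_m|\le2\sqrt N\,\|\tilde M_m^\top c-P_m^\top c'\|+\bar\eta\sqrt N\,(\|c\|+\|c'\|).$$
The Cauchy–Schwarz inequality now gives the case $l=m-1$ of
$$|c\cdot s_l-c'\cdot s_m|^2\le6N\bar\eta^2\,(m-l)\,\mathcal Q(c,c')\qquad\text{for all }c,c'.\tag{4.10}$$

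**4. Elimination.** We use two operations on forms. The *merge* of forms $\mathcal Q_1$ for $(l,m]$ and $\mathcal Q_2$ for $(m,n]$ is the form for $(l,n]$ given by
$$\mathcal Q(c,c'')=\min_{c'}\big(\mathcal Q_1(c,c')+\mathcal Q_2(c',c'')\big).$$
It inherits (4.10) by the triangle and Cauchy–Schwarz inequalities. Taking $c'=\lambda_m$ shows that
$$\mathcal Q(\lambda_l,\lambda_n)\le\mathcal Q_1(\lambda_l,\lambda_m)+\mathcal Q_2(\lambda_m,\lambda_n).$$
Its eigenvalues are at least $1$. Taking $c'=0$ shows that they do not exceed the largest eigenvalue of $\mathcal Q_1$ and $\mathcal Q_2$.

A *perturbation* adds an arbitrary form with eigenvalues in $[0,1]$. It preserves (4.10), and it raises the value at $(\lambda_l,\lambda_m)$ by at most $8N$.

Merge the $d$ forms of Step 3 along a balanced binary tree, allowing one perturbation at each of the $2d-1$ nodes. All resulting forms have eigenvalues in $[1,\Lambda]$, where now $\Lambda=\eta^{-2}+2d$. The final form lives on $\mathbb R^2$ and satisfies
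$$\mathcal Q(1,u(y))\le12Nd+16Nd=28Nd.$$
Let $\hat u$ minimize $\mathcal Q(1,\cdot)$. Then (4.10) with $(l,m)=(0,d)$ yields
$$|u(y)-\hat u|\le\big(6N\bar\eta^2d\cdot28Nd\big)^{1/2}\le65N^2d\eta .\tag{4.11}$$

**5. Realization by a network.** We represent forms by symmetric matrices. Computing such a matrix within $1/2$ in operator norm and then adding $I/2$ amounts to a perturbation. So this accuracy is enough at every node.

At a leaf, the matrix is quadratic in the entries of $\tilde M_m$. A merge is a Schur complement $S-EH^{-1}E^\top$, where $H$ has eigenvalues in $[1,2\Lambda]$ and $\|E\|\le2\Lambda$. If $(S_{ij})$ is the final matrix, then $\hat u=-S_{12}/S_{22}$, and $S_{22}\in[1,\Lambda]$. To invert $H$ or $S_{22}$, put $G=I-H/(2\Lambda)$ and use
$$\frac1{2\Lambda}\prod_{j=0}^{J-1}\big(I+G^{2^j}\big)=H^{-1}\big(I-G^{2^J}\big).$$
This is within $\Lambda^{-5}$ of $H^{-1}$ for some $J\le C\log\Lambda$. The resulting error is at most $1/4$ in a merge and at most $\eta/2$ in $\hat u$.

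Each node, and the final division, is thus carried out by $n\le CN^3\log\Lambda$ additions and multiplications of numbers bounded by $M=(N\Lambda)^C$. Replace each multiplication by the network (N1) on $[-M-1,M+1]^2$ with accuracy
$$\tau=(2M+2)^{-n}\eta/(8N).$$
Input errors at most $\Delta\le1$ give an output error at most $(2M+1)\Delta+\tau$. So after $n$ operations every entry has error at most $\eta/(8N)$. The matrices have order at most $2N$, so this adds at most $\eta/4$ in operator norm. We compute only the upper triangle, which keeps the result symmetric.

Hence each node is realized with the required accuracy by a graph network of size at most $Cn^2\log M\le C(N\log\Lambda)^7$, and $\hat u$ is computed within $\eta$.

**6. Size and error.** Including the $N^2$ univariate networks at a leaf, every node has size and depth at most $\mathcal S=C_\delta\eta^{-7\delta}\log^7\Lambda$. By (4.6), $V_d(t,\cdot)$ and $H_d(t,\cdot)$ are obtained from $u$ with $O(d)$ further coefficients, and the error is multiplied by at most $K$.

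The whole graph network has size at most $Cd\mathcal S$ and depth at most $C\mathcal S\log(2d)$. It is therefore realized by a neural network of size at most
$$Cd\mathcal S^2\log(2d)\le C_\delta\,d\,(d/\eta)^{15\delta}.$$
By (4.11), its error is at most $66KN^2d\eta\le C_\delta Kd\sqrt\eta$, where we may take $C_\delta\ge2$. By continuity this bound extends to $[0,\infty)^d$.

The choice $\eta=(\varepsilon/(C_\delta d))^2$ gives error at most $K\varepsilon$ and size at most $C_\delta d^{1+45\delta}\varepsilon^{-30\delta}$. Since $\delta$ can be arbitrarily small, the theorem follows. ∎

### 4.5 Proof of Proposition 3.6

Choose $J\in\mathbb N$ with $2\mathfrak q+4J\mathfrak r<J$, and let $d$ be large. Put $N=\binom dJ$ and $\lambda=1/(8N^2)$. For a collection $\mathcal C$ of $J$-element subsets of $\{1,\dots,d\}$ let
$$L^d_t=(W_t-t/2)\mathbf 1-3\log d\sum_{S\in\mathcal C}N^S_t\,\mathbf 1_S .$$
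Here $W$ is a Brownian motion and the $N^S$ are Poisson processes of rate $\lambda$, all independent. Since $N\lambda d\le1/8$, conditions (i) and (ii) hold with $B=7$.

At the point $x_S=d\,\mathbf 1_S$ immediate exercise pays nothing. If $S\in\mathcal C$, then $N^S$ jumps in the last period with probability at least $\lambda/2$. Hence
$$e^{rT}V_d(T-1,x_S)\ge(1-J/d^2)\lambda/2\ge\lambda/4.$$
If $S\notin\mathcal C$, then at least two jumps are needed to hit all assets in $S$. Hence, for large $d$,
$$e^{rT}V_d(T-1,x_S)\le(N\lambda)^2/2+\mathbb P(Z<1/2-\log d)\le\lambda/8.$$

Let $\varepsilon=e^{-rT}\lambda/20$, and suppose every $\mathcal C$ admits an $\varepsilon$-approximation of size at most $s=1+\lfloor\kappa d^{\mathfrak q}\varepsilon^{-\mathfrak r}\rfloor$. Thresholding these networks at $3e^{-rT}\lambda/16$ produces all $2^N$ patterns on the points $x_S$.

After removing neurons without non-zero coefficients, there are at most $(s+d)^{O(s)}$ architectures. Each has VC dimension $O(s^2)$ by Goldberg and Jerrum (1995). By Sauer's lemma, each produces at most $(N+1)^{O(s^2)}$ patterns. Since $s=O(d^{\mathfrak q+2J\mathfrak r})$, we obtain $N=O(d^{2\mathfrak q+4J\mathfrak r}\log d)$. This is false for large $d$. ∎
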